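# When does a causal measure generalize? A complete graphical answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariates needed to carry a trial's result to another population depend on the scale on which the effect is stable. Selection diagrams settle this question when no scale is singled out, and sufficient conditions are known for a few scales. We treat all scales at once. After splitting the outcome node into a baseline and an effect, we give a necessary and sufficient condition for the target effect to be identified. It holds for any acyclic diagram of pre-treatment covariates and any set of unmeasured covariates, with or without untreated outcomes in the target. It covers binary, continuous and time-to-event outcomes. The condition rests on three d-separation tests, and the measure enters through only three properties. Causal measures therefore fall into exactly five classes. The risk difference is strictly the easiest to generalize, the risk ratio comes next, and the odds and hazard ratios come last. Two incomparable classes lie in between. Whenever the effect is identified, one of two standard adjustment formulas recovers it.

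## 1. Two traditions for choosing covariates

A clinician who applies a trial to her own patients must decide which differences between the two populations matter. One tradition tells her to draw a diagram and block every path between the population indicator and the outcome (Pearl and Bareinboim, 2014). Another tells her to pick a scale on which the effect is believed to be stable, and to worry only about the effect modifiers on that scale. The first has a complete theory, but it cannot use her belief about the scale. The second uses that belief, but has had no complete theory.

Colnet et al. (2023) showed that the scale matters. Under an independence assumption on the covariates, shifted effect modifiers suffice for the risk difference, whereas their result for a general measure uses all shifted prognostic covariates. They also showed that the risk difference has a unique ability to separate the effect from the baseline. They left open how this last result connects with selection diagrams.

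This paper makes the connection. Given a diagram, a set of measured covariates and a causal measure, we either give a formula for the target effect or prove that none exists.

Section 2 presents an example and the main messages. Section 3 introduces three properties of causal measures, and Section 4 defines the diagrams. Section 5 contains the main results, which Section 6 illustrates. Proofs are in the Appendix. Statements taken from earlier work carry a reference in their heading.

## 2. Problem setting and key results

### 2.1 Potential outcomes in two populations

Let $Y^{(0)},Y^{(1)}$ be the potential outcomes and $X=(X_1,\dots,X_d)$ the pre-treatment covariates. Only the covariates indexed by a set $O$ are measured.

A randomized trial in the source population $P_{\rm S}$ reveals the laws of $(X_O,Y^{(0)})$ and $(X_O,Y^{(1)})$. In the target population $P_{\rm T}$ we know either the law of $(X_O,Y^{(0)})$ or only that of $X_O$. We call these two situations *with controls* and *without controls*. For a causal measure $f$, the goal is

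$$\tau^{\rm T}=f\big(\mathbb E_{\rm T}[Y^{(0)}],\ \mathbb E_{\rm T}[Y^{(1)}]\big).$$

### 2.2 Key messages

#### An illustrative example

A drug works only in carriers of an unmeasured genotype. Half of each population are carriers. Severity is measured, and the untreated risk is $0.4$ in severe cases and $0.2$ in mild ones. A carrier is a severe case with probability $q$, and a non-carrier with probability $1-q$. Only $q$ varies between populations.

**Table 1.** *Two hypotheses on the action of the drug.*

| | Trial, $q=0.5$ | Target, $q=0.1$ | Target, $q=0.9$ |
|---|---|---|---|
| Risk ratio, if the drug halves the risk of carriers | 0.75 | 0.82 | 0.68 |
| Risk difference, if the drug lowers it by 0.1 | −0.05 | −0.05 | −0.05 |

The two targets have the same joint law of severity and untreated outcome, so no method can tell them apart. The risk ratio is not identified, although its only modifier has the same law in both populations and every cause of the baseline risk is measured. The risk difference needs no adjustment.

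#### Contributions

**Contribution 1: There are two kinds of collapsibility [Section 3].** One concerns averaging over baselines and is classical. The other concerns averaging over effects. Neither implies the other.

**Contribution 2: A complete criterion [Section 5.1].** Three d-separation tests decide whether the target effect is identified. When the criterion fails, we build two strictly positive models with the same data and different target effects.

**Contribution 3: Graphical rules for stable local effects [Section 5.2].** We characterize the covariate sets that make the conditional effect equal in the two populations.

**Contribution 4: A ranking of all measures [Section 5.3].** There are exactly five levels of difficulty, and they are only partially ordered.

### 2.3 Related work

**Selection diagrams.** Bareinboim and Pearl (2013) give a complete algorithm for transportability when each mechanism is either fully invariant or unrestricted. Here the outcome mechanism is partly invariant, in a way that depends on the scale. Cinelli and Pearl (2021) exploit one such invariance, that of the probabilities of causation.

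**Covariates for particular scales.** For the risk difference, it is known to be enough to separate the population indicator from a node representing the effect (Mehrotra et al., 2019; Egami and Hartman, 2021). Nilsson et al. (2021) also put the effect in a diagram. Huitfeldt et al. (2019) and Webster-Clark and Keil (2023) compare adjustment sets for the usual measures, and Huitfeldt et al. (2021) explain why the odds ratio is hard to stabilize. To our knowledge, none of these works covers all measures or shows that no other formula can succeed when adjustment fails.

**Working from an assumed invariance.** Wang et al. (2024), Boughdiri et al. (2025) and Robertson et al. (2026) assume that the effect given the measured covariates is transportable, and derive formulas and estimators. Theorem 2 says exactly when a diagram justifies that assumption.

Our counterexamples adapt the inducing paths of Verma and Pearl (1990) and the parity models of Shpitser and Pearl (2006). The new ingredient is a parity that is split between the baseline and the effect, so that only a nonlinearity of the measure can detect it.

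## 3. Causal measures and their properties

### 3.1 Definition

Expected outcomes range over a convex set $\mathcal C$ with more than one point. It is either an open interval of means or a convex set of probability laws. In the second case, $\mathbb E[Y]$ stands for the law of $Y$.

A *causal measure* is a map $f$ from $\mathcal C\times\mathcal C$ to any set. A value $t$ is *admissible at* $u$ if $t=f(u,v)$ for some $v\in\mathcal C$. The following assumption holds throughout.

**Assumption 1.**

- **(a)** For each $u$, the map $f(u,\cdot)$ is injective.
- **(b)** The null value $t_0=f(u,u)$ does not depend on $u$.
- **(c)** Along every affine path $\lambda\in[0,1]\mapsto(u_\lambda,v_\lambda,u'_\lambda,v'_\lambda)$ in $\mathcal C^4$, the set where $f(u_\lambda,v_\lambda)=f(u'_\lambda,v'_\lambda)$ is closed. The set where $f(u_\lambda,v_\lambda)$ is admissible at $u'_\lambda$ is open in $[0,1]$.

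Part (a) is the injectivity assumption of Colnet et al. (2023). When $t$ is admissible at $u$, we write $\Gamma(u,t)$ for the unique $v$ with $f(u,v)=t$.

Part (c) is a weak form of continuity. If $\mathcal C$ is open in $\mathbb R^k$ and $f$ is continuous with values in $\mathbb R^k$, it follows from (a) by invariance of domain applied to $(u,v)\mapsto(u,f(u,v))$.

The assumption is unaffected by a one-to-one relabelling of the values of $f$. It therefore covers the number needed to treat.

### 3.2 Two kinds of collapsibility

**Definition 1 (Baseline collapsibility – Greenland et al., 1999; Kenah, 2023).** The measure is *baseline-collapsible* if every level set $\{(u,v):f(u,v)=t\}$ is convex.

This is usually called strict collapsibility: pooling strata that share an effect preserves that effect. The next definition lets the effect vary instead.

**Definition 2 (Effect collapsibility).** The measure is *effect-collapsible* if, for all $u,u'\in\mathcal C$, the set $\{(v,v'):f(u,v)=f(u',v')\}$ is convex.

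Consider two populations, each with its own uniform baseline, and with the same mix of strong and weak responders. Effect collapsibility says that their overall effects agree.

**Definition 3 (Difference).** The measure is a *difference* if $f(u,v)=f(u',v')$ holds exactly when $v-u=v'-u'$.

A difference has both kinds of collapsibility. For measures that compare two means, the new property has an explicit form.

**Lemma 1.** *Let $\mathcal C$ be an open interval and let $f$ be real-valued and continuous. Then $f$ is effect-collapsible if and only if it is a relabelling of*

$$\frac{v-u}{w(u)}$$

*for a positive function $w$. Such a measure is baseline-collapsible if and only if $w$ is affine. It is a difference if and only if $w$ is constant.*

Appendix A proves the lemma and checks Table 2.

**Table 2.** *Five classes of causal measures.*

| Examples | Baseline-collapsible | Effect-collapsible | Difference |
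|---|---|---|---|
| Risk difference, number needed to treat, restricted mean survival difference | Yes | Yes | Yes |
| Risk ratio, survival ratio | Yes | Yes | No |
| Switch risk ratio (van der Laan et al., 2007), quantile map (Athey and Imbens, 2006) | Yes | No | No |
| Standardized difference $(v-u)/\sqrt{u(1-u)}$ | No | Yes | No |
| Odds ratio, hazard ratio | No | No | No |

## 4. Separating the effect from the baseline in a diagram

Following Colnet et al. (2023), we describe the outcome by a baseline $b$ and an effect $m$:

$$\mathbb E[Y^{(0)}\mid X]=b,\qquad \mathbb E[Y^{(1)}\mid X]=\Gamma(b,m).\tag{1}$$

**Definition 4 (Diagram and models).** A *diagram* is a directed acyclic graph. Its nodes are the covariates, a population indicator $I$ with no parents, and two nodes $b,m$ with no children. A *model* for the diagram and the measure $f$ is a pair $(P_{\rm S},P_{\rm T})$ with the following properties.

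1. The covariates take finitely many values. In each population, their law factorizes along the graph with strictly positive kernels.
2. A covariate that is not a child of $I$ has the same kernel in both populations.
3. Equation (1) holds in both populations, where $b$ and $m$ are functions of their parents.

Finite state spaces spare us integrability conditions. Strict positivity ensures that our negative results owe nothing to a lack of overlap.

An edge $I\to b$ allows an arbitrary change of baseline between the populations. The missing edges into $m$ encode what is known about the effect on the scale $f$.

**Definition 5.** The measure $f$ *generalizes* if any two models with the same observed laws have the same $\tau^{\rm T}$.

We write $\perp$ for d-separation. For $K\subset\{b,m\}$, let $Z_K$ be the set of measured ancestors of $K$, abbreviated to $Z_b$, $Z_m$ or $Z_{bm}$.

**Lemma 2 (Tian et al., 1998; van der Zander et al., 2019).** *Let $A$, $A'$ and $O$ be disjoint sets of nodes. If some subset of $O$ d-separates $A$ from $A'$, then so does the set of ancestors of $A\cup A'$ that lie in $O$.*

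## 5. Generalization

### 5.1 A complete criterion

With controls, call a covariate *hidden* if it is unmeasured. Without controls, call every covariate hidden. The indicator $I$ is not a covariate.

**Theorem 1.** *The measure $f$ generalizes if and only if at least one of the following conditions holds.*

- **(i)** *$\{b,m\}\perp I\mid Z$ for some $Z\subset O$.*
- **(ii)** *$m\perp\{I,b\}\mid Z$ for some $Z\subset O$, and in addition:*
  - *if $b$ has a hidden parent, $f$ is baseline-collapsible;*
  - *if $m$ has a hidden parent, $f$ is effect-collapsible;*
  - *without controls, no covariate is an ancestor of both $b$ and $m$.*
- **(iii)** *$m\perp I\mid Z$ for some $Z\subset O$, and $f$ is a difference.*

Sufficiency is proved in Appendix B and necessity in Appendix C. By Lemma 2, it is enough to test $Z_{bm}$ in (i) and (ii), and $Z_m$ in (iii).

Condition (i) is the classical one and makes no use of the scale. Condition (iii) is the known rule for the risk difference. The theorem says that (ii) accounts for every remaining case.

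The proof also provides the formulas. For a set $Z$ and a population $p\in\{{\rm S},{\rm T}\}$, put

$$u_p(z)=\mathbb E_p[Y^{(0)}\mid X_Z=z],\qquad v_p(z)=\mathbb E_p[Y^{(1)}\mid X_Z=z],\qquad \tau^p(z)=f\big(u_p(z),v_p(z)\big).$$

Whenever $f$ generalizes with controls,

$$\mathbb E_{\rm T}[Y^{(1)}]=\mathbb E_{\rm T}\Big[\Gamma\big(u_{\rm T}(X_Z),\tau^{\rm S}(X_Z)\big)\Big].\tag{2}$$

Here $Z=Z_{bm}$ under (i) or (ii), and $Z=Z_m$ under (iii). Whenever $f$ generalizes without controls,

$$\tau^{\rm T}=f\big(\mathbb E_{\rm T}[u_{\rm S}(X_Z)],\ \mathbb E_{\rm T}[v_{\rm S}(X_Z)]\big).\tag{3}$$

Here $Z=Z_{bm}$ under (i), and $Z=Z_m$ under (ii) or (iii).

Formula (2) is that of Boughdiri et al. (2025). Formula (3) is ordinary standardization of both arms. It can be correct even when both standardized means are wrong.

### 5.2 Which covariates make local effects transportable?

The usual starting point for estimation is the assumption $\tau^{\rm S}(z)=\tau^{\rm T}(z)$. It too has an exact graphical counterpart.

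**Theorem 2.** *Fix a set $Z$ of covariates. We have $\tau^{\rm S}(z)=\tau^{\rm T}(z)$ for all $z$ in every model if and only if at least one of the following conditions holds.*

- **(i)** *$\{b,m\}\perp I\mid Z$.*
- **(ii)** *$m\perp\{I,b\}\mid Z$. Moreover, $f$ is baseline-collapsible if $b$ has a covariate parent outside $Z$, and effect-collapsible if $m$ has one.*
- **(iii)** *$m\perp I\mid Z$, and $f$ is a difference.*

The proof is in Appendices B and D.

For the odds ratio and the hazard ratio, only two possibilities remain. Either the conditional outcomes themselves are transportable, or $Z$ contains every covariate parent of $b$ and $m$, shifted or not.

### 5.3 Ranking the measures

Say that $f$ is *at least as easy* as $f'$ if $f$ generalizes whenever $f'$ does, for every diagram and every $O$, with or without controls. Each measure is given the same structural knowledge on its own scale.

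**Corollary 1.** *The measure $f$ is at least as easy as $f'$ if and only if it has each of the properties in Definitions 1–3 that $f'$ has. The equivalence classes are therefore the five rows of Table 2. They are strictly ordered from top to bottom, except that the third and fourth are incomparable.*

In particular, a measure that is non-collapsible in the usual sense can generalize where a collapsible one cannot.

An investigator may trust a diagram on the scale $f$ and wish to report another measure.

**Corollary 2.** *Consider the models of a diagram on the scale $f$. Let $f'$ be a measure that is not a function of $f$.*

- *With controls, the target value of $f'$ is identified if and only if $f$ generalizes.*
- *Without controls, it is identified if and only if $f$ generalizes and $b\perp I\mid Z$ for some $Z\subset O$.*

Both corollaries are proved in Appendix D.

## 6. Illustration on simple diagrams

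### 6.1 Seven small diagrams

In Table 3, $X$ is measured and $U,U'$ are not. All edges are listed.

**Table 3.** *The measures that generalize.*

| | Edges | With controls | Without controls |
|---|---|---|---|
| 1 | $I\to X$, $X\to b$, $X\to m$ | All | All |
| 2 | $I\to b$, $X\to b$, $X\to m$ | All | Differences |
| 3 | $I\to U\to b$ | Baseline-collapsible | Baseline-collapsible |
| 4 | $I\to b$, $U\to m$ | Effect-collapsible | Effect-collapsible |
| 5 | $I\to U\to b$, $U'\to m$ | Collapsible in both senses | Collapsible in both senses |
| 6 | $I\to X\leftarrow U$, $X\to b$, $U\to m$ | Differences | Differences |
| 7 | $I\to U\to m$ | None | None |

Row 2 without controls is the graphical counterpart of the disentanglement theorem of Colnet et al. (2023). Row 3, on the survival ratio scale, is the Russian roulette example that they discuss. Row 6 is the example of Section 2.2.

### 6.2 Independent covariates

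Suppose that there are no edges between covariates, and none from $I$ to $b$ or $m$. Let $B$ and $M$ be the parents of $b$ and $m$, and let $Sh$ be the children of $I$. Theorem 1 gives the following.

- The risk difference generalizes exactly when $O\supset M\cap Sh$.
- The odds ratio generalizes exactly when $O\supset(B\cup M)\cap Sh$.
- With controls, the risk ratio generalizes exactly when $O$ contains either $(B\cup M)\cap Sh$ or $M\cap(B\cup Sh)$.

The first two statements show that the two sufficient sets of Colnet et al. (2023) are optimal for these measures. The third gives the risk ratio another route. Covariates that are only prognostic may be ignored even when shifted, provided that the prognostic modifiers are measured even when not shifted.

## 7. Conclusion

Knowing the scale on which an effect is stable can replace the measurement of some covariates, and Theorem 1 says exactly which ones. The answer depends on the measure only through three properties. For the odds and hazard ratios, such knowledge adds nothing to the classical criterion unless every covariate parent of the baseline and the effect is measured.

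The results concern one trial and pre-treatment covariates, with the same covariates measured in both populations. As usual for graphical criteria, identification is required over all models, so more may be identified at particular distributions. Mediators, covariates recorded in only one population, and sharp bounds when the criterion fails are left open.

# Supplementary materials

## A. Properties of causal measures

We use the following consequence of Assumption 1(c).

> **(P)** Suppose that along an affine path the equality $f(u_\lambda,v_\lambda)=f(u'_\lambda,v'_\lambda)$ holds somewhere but not everywhere. Then it fails at some $\lambda$ for which $f(u_\lambda,v_\lambda)$ is admissible at $u'_\lambda$.

Indeed, the closed set in Assumption 1(c) is contained in the open one. It is nonempty and proper, and $[0,1]$ is connected, so the two sets differ.

### A.1 Proof of Lemma 1

Suppose that $f$ is effect-collapsible and fix $u,u'$. The map $v\mapsto\Gamma(u',f(u,v))$ has a convex graph, so it is affine on its domain. It is defined near $u$ and sends $u$ to $u'$.

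Its slope $a(u,u')$ is positive. Indeed, $f(u,v_1)-f(u,v_2)$ never vanishes on the connected set $\{(u,v_1,v_2):v_1<v_2\}$, so all the maps $f(u,\cdot)$ are strictly monotone in the same direction.

Composition gives $a(u,u'')=a(u,u')a(u',u'')$. Fix $u_0$ and put $w(u)=a(u_0,u)$. Then

$$f(u,v)=f(u',v')\quad\Longrightarrow\quad \frac{v-u}{w(u)}=\frac{v'-u'}{w(u')}.$$

If the converse implication failed, (P) applied to the path from $(u,u,u',u')$ to $(u,v,u',v')$ would contradict the displayed one. So $f$ is a relabelling of $(v-u)/w(u)$. Every such measure satisfies Definition 2.

Its level sets are the curves $v=u+t\,w(u)$ within $\mathcal C^2$. Any two baselines admit a common small $t\ne0$, so these sets are all convex exactly when $w$ is affine. The last statement of the lemma is immediate. ∎

### A.2 The entries of Table 2

Lemma 1 covers the first, second and fourth rows, with $w(u)=1$, $u$, $1-u$ and $\sqrt{u(1-u)}$.

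**Switch risk ratio.** It equals $(v-u)/u$ when $v\le u$, and $(v-u)/(1-u)$ otherwise. Its level sets are segments. For $u\ne u'$, the map $v\mapsto\Gamma(u',f(u,v))$ has different slopes on the two sides of $u$, so it is not affine.

**Odds ratio.** Its non-null level sets are curved. For $u\neq u'$, the map above is a non-affine Möbius transformation.

**Quantile map.** Take the laws with a positive density on $(0,\infty)$, and let $f(u,v)=F_v^{-1}\circ F_u$. Then $\Gamma(u,t)$ is the image of $u$ under $t$, which is affine in $u$. Effect collapsibility would give one continuous map sending every $u$ to the equal mixture of $u$ and its image under $y\mapsto2y$. Letting $u$ concentrate at a point shows that this is impossible.

**Hazard ratio.** Take the laws on $[0,1]\cup\{\infty\}$ with a positive continuous hazard on $[0,1]$, and let $f$ be the ratio of the hazard functions. A ratio of 2 squares the survival function $\bar F$, which is not an affine operation. An equal mixture of the ratios 1 and 2 has hazard ratio $(1+2\bar F)/(1+\bar F)$, which depends on the baseline.

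For the last two measures, every value is admissible at every baseline, and $f$ is pointwise continuous along affine paths. So Assumption 1(c) holds.

## B. Sufficiency

### B.1 Theorem 2

Make $I$ a fair coin. The joint law of $(I,X,b,m)$ factorizes along the diagram, so d-separation implies conditional independence (Pearl, 2000, Section 1.2.3).

Under (i), the law of $(b,m)$ given $X_Z=z$ is the same in both populations. Hence so are $u_p(z)$ and $v_p(z)$.

Under (iii), $\Gamma(u,t)-u$ is a function $\delta(t)$ of $t$ alone. So $v_p(z)-u_p(z)=\mathbb E_p[\delta(m)\mid X_Z=z]$ does not depend on $p$. By Definition 3, neither does $\tau^p(z)$.

Under (ii), given $X_Z=z$, the effect $m$ has the same law $\pi_z$ in both populations and is independent of $b$. Either $b$ is constant given $(z,p)$, or $f$ is baseline-collapsible. In both cases,

$$v_p(z)=\sum_t\pi_z(t)\,\mathbb E_p[\Gamma(b,t)\mid X_Z=z]=\sum_t\pi_z(t)\,\Gamma(u_p(z),t).\tag{4}$$

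Either $\pi_z$ is a point mass, or $f$ is effect-collapsible. In both cases, (4) gives $\tau^{\rm S}(z)=\tau^{\rm T}(z)$. ∎

### B.2 Theorem 1

With controls, take $Z$ as specified after (2). Lemma 2 gives the required separation. The covariate parents of $b$ and $m$ outside $Z_{bm}$ are exactly the unmeasured ones. So B.1 gives $v_{\rm T}(z)=\Gamma(u_{\rm T}(z),\tau^{\rm S}(z))$, and averaging proves (2).

Without controls, take $Z$ as specified after (3). Under (i), both standardized means are correct. Under (iii), their difference is correct. Either fact proves (3).

It remains to treat (ii) without controls, where $Z=Z_m$. Lemma 2 gives $m\perp I\mid Z_m$. Since $b$ and $m$ share no covariate ancestor, $b$ is independent of $(m,X_Z)$ in each population.

Let $\bar u_p=\mathbb E_p[b]$, and let $\pi$ be the target law of $m$. Then $u_{\rm S}(z)=\bar u_{\rm S}$, and as in (4),

$$\mathbb E_{\rm T}[v_{\rm S}(X_Z)]=\sum_t\pi(t)\Gamma(\bar u_{\rm S},t),\qquad \mathbb E_{\rm T}[Y^{(1)}]=\sum_t\pi(t)\Gamma(\bar u_{\rm T},t).$$

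Either $\pi$ is a point mass or $f$ is effect-collapsible, so (3) follows. ∎

## C. Necessity in Theorem 1

### C.1 Witnesses for a missing property

**Lemma 3.** *In each statement, all the effects named are admissible at all the baselines named.*

- **(a)** *If $f$ is not a difference, there are $u,u',t$ with $\Gamma(u,t)-u\ne\Gamma(u',t)-u'$.*
- **(b)** *If $f$ is not baseline-collapsible, there are $u,u',t$ and $\bar u=(1-\lambda)u+\lambda u'$, with $0<\lambda<1$, such that*
$$\kappa:=(1-\lambda)\Gamma(u,t)+\lambda\Gamma(u',t)-\Gamma(\bar u,t)\ne0 .$$
- **(c)** *If $f$ is not effect-collapsible, there are $u,u',t_1,t_2,\bar t$ and $0<\lambda<1$ such that*
$$\Delta(\cdot):=\Gamma(\cdot,\bar t)-(1-\lambda)\Gamma(\cdot,t_1)-\lambda\Gamma(\cdot,t_2)$$
*satisfies $\Delta(u)=0\ne\Delta(u')$.*
- **(d)** *If $f$ is baseline-collapsible but not effect-collapsible, one can instead obtain $\Delta(u)=-\Delta(u')\ne0$.*

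*Proof.* (a) This is immediate if two pairs have the same effect and different differences. Otherwise, there are pairs with $v-u=v'-u'$ and $t:=f(u,v)\ne f(u',v')$. Let $(u_\lambda,v_\lambda)$ run along the segment between them, and apply (P) to $(u,v,u_\lambda,v_\lambda)$. For some $\lambda$, we get $\Gamma(u_\lambda,t)-u_\lambda\ne v_\lambda-u_\lambda=v-u$.

(b) Take two points of a level set whose segment is not contained in it, and apply (P) in the same way.

(c) There are $u,u'$ and an affine path $(v_\lambda,v'_\lambda)$ such that the set $J=\{\lambda:f(u,v_\lambda)=f(u',v'_\lambda)\}$ contains $0$ and $1$ but is not $[0,1]$. Let $t_1,t_2$ be the effects at $\lambda=0,1$. Choose $\lambda$ by (P) and put $\bar t=f(u,v_\lambda)$.

(d) With the notation of (c), put

$$\bar t_\lambda=f\Big(\frac{u+u'}2,\frac{v_\lambda+v'_\lambda}2\Big).$$

The set of $\lambda$ for which $\bar t_\lambda$ is admissible at both $u$ and $u'$ is open. By baseline collapsibility, it contains the closed set $J$. It therefore contains some $\lambda\notin J$. Take $\bar t=\bar t_\lambda$.

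Baseline collapsibility and injectivity give $\Gamma(u,\bar t)+\Gamma(u',\bar t)=v_\lambda+v'_\lambda$, that is, $\Delta(u)+\Delta(u')=0$. These terms cannot both vanish, because $\lambda\notin J$. ∎

### C.2 Concealing a population shift

A *sign* is a random variable with values $\pm1$. It is *fair* if it has mean zero.

**Lemma 4.** *Let $\gamma\in K\subset\{b,m\}$, and let $\gamma'$ be the other node of $\{b,m\}$. Suppose that a path from $I$ to $\gamma$ with at least two edges is open given $Z_K$.*

*For $\rho\in(0,1)$ and $\sigma\in(-1,1)$, there are strictly positive kernels in which $\sigma$ affects only one child of $I$. There are also signs $\xi_b,\xi_m$, which are functions of the parents of $b$ and $m$ respectively, and a random vector $V$, such that:*

- **(a)** *The law of $V$ does not depend on $\sigma$, and $X_O$ and $\xi_{\gamma'}$ are functions of $V$.*
- **(b)** *If $\sigma=0$, then $\mathbb E[\xi_\gamma\mid V]=0$.*
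- **(c)** *$\mathbb E[\xi_b\xi_m]=\sigma\rho^k$ for a fixed integer $k\ge0$.*
- **(d)** *Either $\xi_{\gamma'}\equiv1$, or both signs are fair and some covariate is an ancestor of both $b$ and $m$. The first alternative holds if $K=\{\gamma\}$.*

*Proof.* Every collider on the path is an ancestor of $Z_K$, hence of $K$. Every interior non-collider is an ancestor of a collider or of $\gamma$, and lies outside $Z_K$. It is therefore unmeasured.

Give each covariate on the path a sign. A fork holds an independent fair sign. Any other covariate holds the product of the signs of its parents on the path and an independent noise sign. Here $I$ contributes $+1$. Each noise has mean $\rho$, except that of the node following $I$, which has mean $\sigma$.

For each collider, choose a directed path to a node of $K$ and copy its sign along that path. Each covariate on the way holds an additional coordinate, equal to the preceding copy times a fresh noise of mean $\rho$. Covariates that hold no sign are constant. All kernels are strictly positive.

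Let $V$ consist of the collider signs and their copies. It determines $X_O$. Let $\ell$ be the sign of the last covariate on the original path. Define $\xi_\gamma$ as $\ell$ times the product of the copies delivered to $\gamma$. Define $\xi_{\gamma'}$ as the product of those delivered to $\gamma'$.

Along the path, colliders and forks alternate as $c_1,\varphi_1,\dots,c_r,\varphi_r$. Using the same letters for their signs and putting $\varphi_0=1$, we have

$$c_i=\varphi_{i-1}\varphi_i\,e_i\quad(1\le i\le r),\qquad \ell=\varphi_r\,e_{r+1}.$$

The $e_i$ are products of disjoint sets of noises, and $e_1$ contains the noise of mean $\sigma$.

Given all the noises, $(\varphi_i)\mapsto(c_i)$ is a bijection of $\{\pm1\}^r$. So the $c_i$ are independent fair signs, independent of the noises. This proves (a).

Moreover, $\ell=e\,c_1\cdots c_r$, where $e=e_1\cdots e_{r+1}$ is independent of $V$. Thus $\xi_\gamma$ is $e$ times a function of $V$, which proves (b).

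In $\xi_b\xi_m$, each $c_i$ appears twice and each noise appears once. This proves (c).

If no copy is delivered to $\gamma'$, then $\xi_{\gamma'}\equiv1$. Otherwise, each of $\xi_b,\xi_m$ is a nonempty product of distinct $c_i$ times noises, so it is fair. Take the last collider whose copy goes to $\gamma'$. The fork that follows it is an ancestor of both $\gamma'$ and $\gamma$. This proves (d). ∎

We need two variants. Constructions can be combined independently by giving each covariate separate coordinates for each of them.

**Variant 1: the edge $I\to b$.** Suppose that this edge is present and that $b$ has a hidden parent. Give that parent a coordinate that is uniform on four values. For $\sigma\in\{0,\pm\frac12\}$, let $\xi_b=1$ on $2+2\sigma$ of these values and $\xi_b=-1$ on the others. Let $\xi_m\equiv1$.

The value of $\sigma$ may vary between populations, because $b$ may depend on $I$. The law of $X$ is free of $\sigma$, and Lemma 4(c) and (d) hold with $k=0$.

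**Variant 2: a path from $b$ to $m$.** Suppose that such a path avoids $I$ and is open given $Z_{bm}$. Repeat the construction with all noises of mean $\rho$. Each endpoint multiplies the sign of its neighbour on the path by the copies that it receives. Call the results $\xi'_b,\xi'_m$.

Their product is a product of noises, so $\mathbb E[\xi'_b\xi'_m]>0$. Flipping every fork flips both signs and preserves $V$. Hence each sign is fair and independent of $X_O$.

If $b$ and $m$ merely share a covariate ancestor, send noisy copies of a fair sign from that ancestor to both. The same conclusions hold, except for independence from $X_O$.

### C.3 The counterexamples

Suppose that (i), (ii) and (iii) all fail. We construct two models with the same data and different values of $\tau^{\rm T}$.

It is enough to match the laws of $X_O$ and the observed conditional expectations. When $\mathcal C$ is a set of laws, these are the data. When it is an interval, we use outcomes supported on two fixed values enclosing the finitely many means involved, so that the mean determines the law.

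Unless stated otherwise, both models have $\sigma=0$ in the source, and they have $\sigma=\frac12$ and $\sigma=-\frac12$ in the target. They then share the source population and the target law of $X_O$. By injectivity, their values of $\tau^{\rm T}$ differ if they share $\mathbb E_{\rm T}[Y^{(0)}]$ but not $\mathbb E_{\rm T}[Y^{(1)}]$.

**Case 1: no subset of $O$ separates $m$ from $I$.** Fix $b\equiv u$ and an effect $t\ne t_0$ admissible at $u$.

If $I\to m$ is an edge, let $m=t_0$ in the source. In the target, let $m=t_0$ in one model and $m=t$ in the other.

Otherwise, apply Lemma 4 with $K=\{m\}$. Let $m=t$ when $\xi_m=1$, and $m=t_0$ when $\xi_m=-1$. The observed laws agree. But $\mathbb E[\xi_m]=\sigma\rho^k$, so the treated target means differ.

From now on, some subset of $O$ separates $m$ from $I$. Since (iii) fails, $f$ is not a difference. Take $u,u',t$ from Lemma 3(a), and write $\delta=\Gamma(u,t)-u$ and $\delta'=\Gamma(u',t)-u'$.

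Given fair signs $\beta,\eta$, let $b$ be $u$ or $u'$ according as $\beta=1$ or $-1$. Let $m$ be $t$ or $t_0$ according as $\eta=1$ or $-1$. Then

$$\mathbb E[Y^{(0)}]=\frac{u+u'}2,\qquad \mathbb E[Y^{(1)}]-\mathbb E[Y^{(0)}]=\frac{\delta+\delta'}4+\frac{\delta-\delta'}4\,\mathbb E[\beta\eta].\tag{5}$$

**Case 2: a path from $I$ to $m$ is open given $Z_{bm}$.** It is not a single edge, since Case 1 is excluded. Apply Lemma 4 with $\gamma=m$ and $K=\{b,m\}$.

If $\xi_b\equiv1$, the construction of Case 1 applies. Otherwise, use $(\beta,\eta)=(\xi_b,\xi_m)$. The pair $(X_O,b)$ is a function of $V$, so the target data are free of $\sigma$. By (5), the treated mean is not.

We may now assume that $m\perp I\mid Z_{bm}$. Since (i) fails, some path from $I$ to $b$ is open given $Z_{bm}$. We take $\xi_b,\xi_m$ from Lemma 4 with $\gamma=b$, or from Variant 1 if the path is an edge and $b$ has a hidden parent. By parts (c) and (d) of that lemma, there is a constant $a\in\{\frac14,\frac12\}$ such that

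$$\mathbb P(\xi_m=1)=2a,\qquad \mathbb P(\xi_b=\xi_m=1)=a(1+\sigma\rho^k),\qquad \mathbb E[\xi_b\mathbf 1_{\{\xi_m=1\}}]=2a\sigma\rho^k.\tag{6}$$

Since (ii) fails, one of Cases 3–5 applies.

**Case 3: a path from $b$ to $m$ is open given $Z_{bm}$, or there are no controls and $b,m$ share a covariate ancestor.** Such a path avoids $I$, since otherwise its portion from $I$ to $m$ would be open. In either situation $b$ has a hidden parent.

Add Variant 2 independently, and use $\beta=\xi_b\xi'_b$ and $\eta=\xi_m\xi'_m$. These signs are fair, and $\mathbb E[\beta\eta]$ is a nonzero multiple of $\sigma$. With controls, $\beta$ is also independent of $X_O$, so $\mathbb E[b\mid X_O]=(u+u')/2$. The data agree, and (5) shows that the target effects differ.

**Case 4: $b$ has a hidden parent and $f$ is not baseline-collapsible.** Use Lemma 3(b). Give the hidden parent an independent coin with probabilities $1-\lambda$ and $\lambda$.

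When $\xi_b=-1$, let $b=\bar u$. When $\xi_b=1$, let the coin choose between $u$ and $u'$. Let $m=t$ when $\xi_m=1$, and $m=t_0$ otherwise.

We always have $\mathbb E[b]=\bar u$. With controls, the coin is unmeasured, so $\mathbb E[b\mid X_O]=\bar u$. Hence the data agree. By (6),

$$\mathbb E[Y^{(1)}]=\bar u+2a\big(\Gamma(\bar u,t)-\bar u\big)+a(1+\sigma\rho^k)\,\kappa,$$

which depends on $\sigma$.

**Case 5: $m$ has a hidden parent and $f$ is not effect-collapsible.** We use Lemma 3(c) or (d). Place an independent coin at the hidden parent. Let $m^*$ equal $t_1$ or $t_2$ according to this coin, with probabilities $1-\lambda$ and $\lambda$.

*With controls, when $I\to b$ is an edge.* Use Lemma 3(c). In both models, $b=u$ in the source and $b=u'$ in the target. One model has $m=\bar t$ and the other has $m=m^*$. The coin is unmeasured and $\Delta(u)=0$, so the data agree. The treated target means differ by $\Delta(u')\ne0$.

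*With controls, when $I\to b$ is not an edge.* The last covariate on the open path is an unmeasured parent of $b$. By Case 4, we may assume that $f$ is baseline-collapsible and use Lemma 3(d).

Both models have $\sigma=0$ in the source and $\sigma=\frac12$ in the target. In both, $b$ is $u$ or $u'$ according as $\xi_b=1$ or $-1$, and $m=t_0$ when $\xi_m=-1$. When $\xi_m=1$, one model has $m=\bar t$ and the other has $m=m^*$.

The covariates and untreated outcomes have the same laws in the two models. Their values of $\mathbb E[Y^{(1)}\mid V]$ differ by

$$\mathbf 1_{\{\xi_m=1\}}\ \mathbb E[\xi_b\mid V]\ \Delta(u).$$

In the source this vanishes by Lemma 4(b), so the data agree. In the target, its expectation is $a\rho^k\Delta(u)\neq0$ by (6).

*Without controls.* Use Lemma 3(c), and let $m=m^*$ in both models. Put $v=\mathbb E[\Gamma(u,m^*)]$ and $v'=\mathbb E[\Gamma(u',m^*)]$. Then $f(u,v)\ne f(u',v')$.

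If $I\to b$ is an edge, let $b=u$ in the source. In the target, let $b=u$ in one model and $b=u'$ in the other.

Otherwise, by Case 3 and Lemma 4(d), we may assume that $\xi_m\equiv1$. Let $b$ be $u$ or $u'$ according as $\xi_b=1$ or $-1$, and give the two targets the parameters $\sigma$ and $-\sigma$. Their pairs of expected outcomes are

$$s(u,v)+(1-s)(u',v')\qquad\text{and}\qquad(1-s)(u,v)+s(u',v'),$$

where $s=(1+\sigma\rho^k)/2$. The values of $f$ at these pairs differ when $s=1$. By Assumption 1(c), they differ when $\sigma$ and $\rho$ are close enough to 1. The data agree, which completes the proof of Theorem 1. ∎

## D. Remaining proofs

**Necessity in Theorem 2.** Suppose that $\tau^{\rm S}(z)=\tau^{\rm T}(z)$ in every model. Enlarge the diagram by adding edges from every node of $Z$ to $b$ and to $m$.

The equality still holds in every model of the enlarged diagram. Indeed, fix $z$ and freeze the argument $X_Z$ at $z$ in the functions $b$ and $m$. This gives a model of the original diagram with the same $u_p(z)$ and $v_p(z)$.

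Hence (2) holds, and $f$ generalizes in the enlarged diagram with controls and $O=Z$. In that diagram, $Z_m=Z_{bm}=Z$. Theorem 1 and Lemma 2 give one of the three conditions with the separating set $Z$ itself. Removing the added edges preserves d-separation and does not change the parents outside $Z$. ∎

**Corollary 1.** If $f$ has every property that $f'$ has, then each condition of Theorem 1 that holds for $f'$ also holds for $f$. Conversely, rows 3, 4 and 6 of Table 3 each characterize one of the three properties. A difference has the other two properties, so only five combinations are possible. Table 2 shows that all five occur. ∎

**Corollary 2.** Suppose that $\mathbb E_{\rm T}[Y^{(0)}]$ is identified. By injectivity, identifying either measure is then equivalent to identifying $\mathbb E_{\rm T}[Y^{(1)}]$. This covers the case with controls. It also covers the case $b\perp I\mid Z$, where $\mathbb E_{\rm T}[Y^{(0)}]=\mathbb E_{\rm T}[u_{\rm S}(X_Z)]$.

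It remains to show that $f'$ is not identified without controls when no such $Z$ exists. Since $f'$ is not a function of $f$, there are pairs with $f(u,v)=f(u',v')=t$ and $f'(u,v)\ne f'(u',v')$. Set $m\equiv t$.

Either $I\to b$ is an edge, or Lemma 4 applies with $K=\{b\}$ and gives $\xi_m\equiv1$. The last construction of Case 5, with Assumption 1(c) applied to $f'$, then yields two models with the same data and different target values of $f'$. ∎
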